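\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\avg}{\frac{1}{L}\sum_{k=1}^{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\trivlist\item[\hskip\labelsep{\sc Proof:}]}
 {\unskip\nobreak\ \hfill$\Box$\endtrivlist}

\begin{document}

\title{Ergodicity of Stochastic Gradient Langevin Dynamics with Adaptive Drifts:
A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum SGLD and Adam SGLD add a term built from past gradients to the drift of stochastic
gradient Langevin dynamics (SGLD). Kim, Song and Liang (2020) state that, with a small constant
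learning rate, the sample averages of both algorithms converge to posterior expectations. That
statement cannot be proved: it is false for the standard Gaussian target, and the error does not
vanish with the learning rate. We prove corrected theorems instead. As the learning rate
vanishes, momentum SGLD with bias factor $a$ and temperature $\tau$ samples the posterior at
temperature $\tau/(1+a)$, so the choice $\tau=1+a$ restores the original conclusion. Adam SGLD
recovers the posterior if its bias factor also vanishes. These proofs are self-contained and use
only second moments of the gradient noise. They need no Poisson equation, diffusion process or
ergodic theorem. We also identify the limit of Adam SGLD with a fixed bias factor.
\end{abstract}

\section{Introduction}

Bayesian inference for large models calls for samplers that read only a small part of the data at
each iteration. Stochastic gradient Langevin dynamics (SGLD) \citep{WT11} is the basic sampler of
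this kind. Like stochastic gradient descent, it can be slow in narrow valleys and near saddle
points, where optimization methods gain much from remembering past gradients. \citet{KSL20}
brought this device to sampling with two algorithms, momentum SGLD (MSGLD) and Adam SGLD (ASGLD).
Their main results, Theorems 3.1 and 3.2 of that paper, assert that the sample averages still
converge to posterior expectations. We refer throughout to the arXiv version of September 2020,
and have not examined the later journal version.

For SGLD itself, there are two established ways to analyze sample averages. \citet{CDC15} and
\citet{VZT16} expand the solution of a Poisson equation along the chain, which requires bounds on
the derivatives of that solution. \citet{KSL20} take this route. \citet{TTV16}, following
\citet{LP02}, show that limits of the empirical measure solve the stationary equation of the
Langevin diffusion. They identify these limits through the Echeverr\'ia--Weiss theorem
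\citep[Theorem 4.9.17]{EK86}, and obtain almost sure convergence under a fourth moment bound on
the gradient noise. Both analyses rely on an unbiased estimate of the drift. \citet{RN24} pointed
out that ASGLD does not sample the posterior. For exact gradients, they passed formally to a
vanishing learning rate, computed the resulting density in one dimension, and confirmed it by
simulation. Their calculation suggests a bias for MSGLD too, although they do not treat that
algorithm.

In this paper we show rigorously that both theorems of \citet{KSL20} are false as stated. We
therefore do not prove them. We prove corrected versions, under the same smoothness,
dissipativity and noise conditions and for a class of test functions containing the original
one, with the assumption on the Poisson equation removed. The plan of the proof is that of
\citet{LP02} and \citet{TTV16}. It becomes elementary because a direct smoothing argument, in the
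spirit of \citet{BR95}, replaces the Echeverr\'ia--Weiss theorem and the ergodic theory of the
diffusion. The momentum then costs one summation by parts, a counterpart of the change of
variables familiar from heavy-ball methods, see e.g.\ \citet{GFJ15}. For ASGLD with a fixed bias
factor, we borrow the Adam vector field and the idea of freezing the parameter from \citet{DJ24}.

\section{A Brief Review of the Algorithms and Their Analysis}\label{sec:review}

Let $U:\R^d\to\R$ be the energy function, and let $\pi_T$ be the law with density proportional
to $e^{-U/T}$. The posterior is $\pi_1$. We write $\nu(\phi)=\int\phi\,d\nu$. Let $G_k$ be the
mini-batch estimate of $\nabla U(\theta_k)$. Both algorithms take the form
\begin{equation}\label{eq:alg}
\theta_{k+1}=\theta_k-\epsilon_kD_k+\sqrt{2\tau\epsilon_k}\,\eta_k,\qquad D_k=G_k+aA_k,
\end{equation}
with learning rates $\epsilon_k$, temperature $\tau>0$, bias factor $a\ge0$ and
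$\eta_k\sim N(0,I_d)$. Starting from $m_0=V_0=0$, put
\[
m_{k+1}=\beta_1m_k+(1-\beta_1)G_k,\qquad V_{k+1}=\beta_2V_k+(1-\beta_2)G_k^2 .
\]
MSGLD uses $A_k=m_k$, and ASGLD uses $A_k=m_k/\sqrt{V_k+\lambda}$ with $\lambda>0$. Squares,
roots and quotients of vectors are taken coordinatewise.

The claim of \citet{KSL20}, whose proofs set $\tau=1$, is that for every sufficiently small
constant learning rate $\epsilon$ and every smooth $\phi$,
\begin{equation}\label{eq:claim}
\hat\phi_L:=\avg\phi(\theta_k)\ \stackrel{p}{\longrightarrow}\ \pi_1(\phi)
\qquad\mbox{as } L\to\infty .
\end{equation}
Their theorems invoke conditions (A.1)--(A.5), but only four conditions are stated.
Conditions (A.2)--(A.4) are smoothness, dissipativity, and unbiasedness of $G_k$ with a variance
bound; we recall them in the Appendix. Condition (A.1) concerns a solution $g$ of the Poisson
equation $\Delta g-\ip{\nabla U}{\nabla g}=\phi-\pi_1(\phi)$, where we have corrected a
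misprinted sign. It asks for a function $\mV$ and exponents $p_j>0$ with
$|D^jg|\lesssim\mV^{p_j}$ for $0\le j\le3$, such that for $p\le2\max_jp_j$,
\[
\sup_kE\mV^p(\theta_k)<\infty,\qquad
\sup_{0<s<1}\mV^p(sx+(1-s)y)\lesssim\mV^p(x)+\mV^p(y).
\]

The gap is in their Lemma A.1. With $\zeta_{k+1}=D_k-\nabla U(\theta_k)$, it states that
\begin{equation}\label{eq:wrong}
E|\hat\phi_L-\pi_1(\phi)|^2\lesssim\frac1{L^2}\sum_{k=1}^LE|\zeta_k|^2+\frac1{L\epsilon}+\epsilon^2 .
\end{equation}
The factor $L^{-2}$ comes from orthogonality of the terms
$\ip{\nabla g(\theta_k)}{\zeta_{k+1}}$, which holds when the errors $\zeta_k$ are martingale
differences. It is lost once $aA_k$ is added. For instance, $m_k$ tracks $\nabla U(\theta_k)$, so
its contributions accumulate. Section \ref{sec:examples} shows that (\ref{eq:claim}) and
(\ref{eq:wrong}) both fail.

\section{Ergodicity of SGLD with Adaptive Drifts}

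We consider deterministic learning rates, which may depend on the run length $L$, such that
\begin{equation}\label{eq:rates}
\epsilon_*\ge\epsilon_0\ge\epsilon_1\ge\cdots>0,\qquad \avg\epsilon_k\to0,\qquad
L\epsilon_L\to\infty .
\end{equation}
Here $\epsilon_*$ is the constant of Lemma \ref{lem:moment}. This covers a single run with
$\epsilon_k=\epsilon_0(k+1)^{-\gamma}$, $0<\gamma<1$. It also covers constant rates
$\epsilon=\epsilon(L)$ with $\epsilon\to0$ and $L\epsilon\to\infty$.

Call $\phi$ \emph{admissible} if it is continuous and
\begin{equation}\label{eq:adm}
\sup_L\ \max_{1\le k\le L}E\,\frac{\phi(\theta_k)^2}{1+|\theta_k|^2}<\infty .
\end{equation}
By Lemma \ref{lem:moment}, every continuous function of at most quadratic growth is admissible.
So is every $\phi$ for which (A.1) holds uniformly over the runs considered, because the Poisson
equation and (A.2) give $\phi^2/(1+|x|^2)\lesssim1+\mV^{2p_1}+\mV^{2p_2}$.

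\subsection{Momentum SGLD}

On average, the momentum adds $a$ further copies of the gradient to the drift, while the
injected noise stays the same. The next theorem, proved in the Appendix, shows that this
cools the target by the factor $1+a$.

\begin{theorem}[Ergodicity of MSGLD]\label{thm:M}
Assume (A.2)--(A.4) and (\ref{eq:rates}), and let $0\le\beta_1<1$. For every admissible $\phi$,
\[
E\bigl|\hat\phi_L-\pi_{\tau/(1+a)}(\phi)\bigr|\to0\qquad\mbox{as } L\to\infty .
\]
In particular, (\ref{eq:claim}) holds when $\tau=1+a$.
\end{theorem}

The original statement also allows $\beta_1=1$. Then $m_k=0$ for all $k$, and the chain is the
one obtained with $a=0$.

\subsection{Adam SGLD}

Let $0\le\beta_1<1$ and $\beta_1^2<\beta_2<1$. For a real sequence $u=(u_1,u_2,\ldots)$, define
\[
\ell(u)=(1-\beta_1)\sum_{j\ge1}\beta_1^{j-1}u_j,\qquad
|u|_*^2=(1-\beta_2)\sum_{j\ge1}\beta_2^{j-1}u_j^2,
\]
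and $\Psi(u)=\ell(u)/\sqrt{|u|_*^2+\lambda}$, whenever $|u|_*<\infty$. As \citet{KSL20} observed,
the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:K}
|\ell(u)|\le K|u|_*,\qquad K^2=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)} .
\end{equation}
Applying $\Psi$ coordinatewise to sequences of vectors, we have
$A_k=\Psi(G_{k-1},\ldots,G_0,0,\ldots)$, and hence $|A_k|\le K\sqrt d$.

For a fixed bias factor, the limit depends on the law of the gradient noise. To describe it we
use condition (B) of the Appendix: $G_k=G(\theta_k,\omega_k)$, with i.i.d.\ mini-batches
$\omega_k$ and $G$ Lipschitz in mean square. Put
\[
h(x)=E\,\Psi\bigl(G(x,\omega_1),G(x,\omega_2),\ldots\bigr).
\]
Up to sign and the position of $\lambda$, this is the Adam vector field of \citet{DJ24}. Given a
vector field $F$, we call a probability measure $\nu$ with finite second moment a
\emph{stationary law for $F$} if
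\[
\nu(\mL f)=0\quad\mbox{for all } f\in C_c^\infty(\R^d),\qquad\mbox{where }
\mL f=\tau\Delta f-\ip{F}{\nabla f}.
\]

\begin{theorem}[Ergodicity of ASGLD]\label{thm:A}
Assume (A.2)--(A.4) and (\ref{eq:rates}). Let $\beta_1,\beta_2$ be as above, and let $\phi$ be
admissible.
\begin{itemize}
\item[(i)] Suppose that iteration $k$ uses a deterministic bias factor $a_k\in[0,a]$, which may
depend on $L$, with $\avg a_k\to0$. Then $E|\hat\phi_L-\pi_\tau(\phi)|\to0$. In particular,
(\ref{eq:claim}) holds when $\tau=1$.
\item[(ii)] Suppose that the bias factor $a$ is fixed and (B) holds. Then $\nabla U+ah$ has a
unique stationary law $\mu$, and $E|\hat\phi_L-\mu(\phi)|\to0$. If $h=\nabla H$ for some $H$, as
is always the case for $d=1$, then $\mu$ has density proportional to $e^{-(U+aH)/\tau}$.
\end{itemize}
\end{theorem}

Theorems \ref{thm:M} and \ref{thm:A}(ii) also describe long runs at a small constant rate
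$\epsilon$. If $\mu$ is the limit law in either theorem and $\phi$ is continuous with at most
quadratic growth, then
\begin{equation}\label{eq:iterated}
\lim_{\epsilon\to0}\ \limsup_{L\to\infty}E|\hat\phi_L-\mu(\phi)|=0 .
\end{equation}
Otherwise, the error would stay above a positive constant along some rates $\epsilon^{(j)}\to0$
and increasing lengths $L_j\ge j/\epsilon^{(j)}$. Using the rate $\epsilon^{(j)}$ for
$L_j\le L<L_{j+1}$ satisfies (\ref{eq:rates}) and contradicts the theorem.

\section{Illustrative Examples}\label{sec:examples}

The first example refutes the original theorems. The second shows that, for MSGLD, the failure
does not depend on the target.

\subsection{The standard Gaussian distribution}

\begin{proposition}\label{prop:false}
Let $d=1$, $U(x)=x^2/2$, $G_k=\theta_k$, $\theta_0=0$, $\tau=1$ and $\phi(x)=x^2$. Fix either
algorithm, its smoothing factors, and any $a\ge0$. For every sufficiently small constant
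$\epsilon$, conditions (A.1)--(A.4) hold and (\ref{eq:claim}) fails.
\end{proposition}

\begin{proof}
Conditions (A.2)--(A.4) and (B) are immediate. For (A.1), take $g=-x^2/2$, $\mV=1+x^2$ and
$p_j=1$. Only a bound on $E\theta_k^4$ needs checking. For MSGLD, $\theta_k$ is a centered
Gaussian variable, with variance bounded by Lemma \ref{lem:moment}. For ASGLD, $\theta_k$ differs
from the chain with $a=0$ and the same noise by at most
$aK\epsilon\sum_{j\ge0}(1-\epsilon)^j=aK$. Both bounds are uniform in $\epsilon\le\epsilon_*$.

We have $\pi_1(\phi)=1$. If $a=0$, or if $\beta_1=1$ in MSGLD, the chain is the autoregression
$\theta_{k+1}=(1-\epsilon)\theta_k+\sqrt{2\epsilon}\,\eta_k$, for which $\hat\phi_L$ converges to
the stationary variance $1/(1-\epsilon/2)\ne1$.

In the remaining cases we use (\ref{eq:iterated}). For MSGLD, $\mu(\phi)=1/(1+a)<1$. For ASGLD,
$h(x)=x/\sqrt{x^2+\lambda}$, so $\mu$ has density proportional to
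$\exp(-x^2/2-a\sqrt{x^2+\lambda})$. Integration by parts gives
$\mu(\phi)=1-a\int xh(x)\,\mu(dx)<1$. If (\ref{eq:claim}) held, Fatou's lemma would give
$\liminf_LE|\hat\phi_L-\mu(\phi)|\ge1-\mu(\phi)$. By (\ref{eq:iterated}), this is impossible for
small $\epsilon$.
\end{proof}

The ASGLD density is the one predicted by \citet{RN24}, except that they place $\lambda$ outside
the square root. For MSGLD, the bias can also be checked without Theorem \ref{thm:M}. Put
$v_k=E\theta_k^2$ and $c_k=E\theta_km_k$. Then (\ref{eq:alg}) and Lemma \ref{lem:moment} give
\begin{align*}
v_{k+1}-v_k&=2\epsilon(1-v_k-ac_k)+O(\epsilon^2),\\
c_{k+1}-c_k&=(1-\beta_1)(v_k-c_k)+O(\epsilon).
\end{align*}
Averaging over $k$ yields $E\hat\phi_L=1/(1+a)+O(\epsilon+1/(L\epsilon))$. With
$\epsilon=L^{-1/2}$ and $a>0$, this contradicts (\ref{eq:wrong}). At the value $a=1$ suggested by
\citet{KSL20}, the sampler reports half the true variance.

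\subsection{A general target distribution}

Let $U$ and $G_k$ satisfy (A.2)--(A.4), and run MSGLD with $\beta_1<1$ and $\tau\ne1+a$. Since
$U$ is not constant, some $\phi\in C_c^\infty(\R^d)$ has
$\pi_{\tau/(1+a)}(\phi)\ne\pi_1(\phi)$. By (\ref{eq:iterated}) and Fatou's lemma,
(\ref{eq:claim}) fails for this $\phi$ at every sufficiently small constant rate. Thus the claim
cannot be rescued by restricting to bounded test functions, or by reading the missing (A.5) as a
further condition on the target.

\section{Conclusion}

The adaptive terms of MSGLD and ASGLD change the distribution being sampled. For MSGLD the change
is a rescaling of the temperature, and setting $\tau=1+a$ undoes it at no computational cost. For
ASGLD no choice of temperature undoes it in general, as the Gaussian target shows, but a
vanishing bias factor does. In both cases the learning rate has to vanish in general, as it does
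for SGLD. Our proof uses compactness, so it gives no rate of convergence and no quantitative
replacement for (\ref{eq:wrong}).

\appendix
\section*{Appendix}

\section{Proofs of Theorems \ref{thm:M} and \ref{thm:A}}

The initial point $\theta_0$ has a fixed law with finite second moment. Let $\mF_k$ be generated
by $\theta_0$ and all draws made before $G_k$ and $\eta_k$. The vector $\eta_k$ is independent
of $(\mF_k,G_k)$. We write $\|Y\|_2=(E|Y|^2)^{1/2}$, and $C$ denotes constants that do not depend
on the indices $k,n,L$, the radius $R$, or the learning rates. Fix $\chi\in C_c^\infty(\R^d)$
with $0\le\chi\le1$ and $\chi=1$ near the origin, and put $\chi_R(x)=\chi(x/R)$. We keep the
numbering of \citet{KSL20} for the conditions.

\begin{itemize}
\item[(A.2)] (Smoothness) $|\nabla U(x)-\nabla U(y)|\le M|x-y|$ for all $x,y$.
\item[(A.3)] (Dissipativity) $\ip{\nabla U(x)}{x}\ge\alpha|x|^2-b$ for all $x$, where $\alpha>0$
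and $b\ge0$.
\item[(A.4)] (Gradient noise) The error $\xi_k=G_k-\nabla U(\theta_k)$ satisfies
$E(\xi_k\mid\mF_k)=0$ and $E(|\xi_k|^2\mid\mF_k)\le M^2|\theta_k|^2+B^2$.
\end{itemize}
The next condition is used only for Theorem \ref{thm:A}(ii).
\begin{itemize}
\item[(B)] (Mini-batches) $G_k=G(\theta_k,\omega_k)$, where the draws $\omega_k$ are identically
distributed and $\omega_k$ is independent of $\mF_k$. Moreover, $\|G(0,\omega_0)\|_2<\infty$ and
$\|G(x,\omega_0)-G(y,\omega_0)\|_2\le M|x-y|$.
\end{itemize}

We need three lemmas. The first bounds the chain, the second identifies the limit, and the third
proves convergence.

\begin{lemma}[Second moments]\label{lem:moment}
In the setting of either theorem, there is $\epsilon_*\in(0,1]$ such that, if all learning rates
are at most $\epsilon_*$, then
\[
\|\theta_k\|_2+\|G_k\|_2+\|m_k\|_2+\|D_k\|_2\le C,\qquad
\|\theta_{k+1}-\theta_k\|_2\le C\sqrt{\epsilon_k}.
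\]
\end{lemma}

\begin{proof}
Let $v_k=E|\theta_k|^2$, which is finite by induction. Fix $n$, put $S=1+\max_{k\le n}v_k$, and
let $k\le n$. By (A.2) and (A.4), $E|G_k|^2\le CS$. Since $m_{k+1}$ is a convex combination of
$0,G_0,\ldots,G_k$, we also have $E|m_{k+1}|^2\le CS$ and $E|D_k|^2\le CS$. Squaring
(\ref{eq:alg}) gives
\[
v_{k+1}=v_k-2\epsilon_kE\ip{\theta_k}{\nabla U(\theta_k)+aA_k}
+\epsilon_k^2E|D_k|^2+2\tau d\,\epsilon_k .
\]
For ASGLD, $A_k$ is bounded, so $aE\ip{\theta_k}{A_k}\ge-\alpha v_k/2-C$. The same holds with
$a_k$ in place of $a$. For MSGLD, $c_k=E\ip{\theta_k}{m_k}$ satisfies $c_0=0$ and
\begin{align*}
c_{k+1}&=\beta_1c_k+(1-\beta_1)E\ip{\theta_k}{\nabla U(\theta_k)}-\epsilon_kE\ip{D_k}{m_{k+1}}\\
&\ge\beta_1c_k-b-C\epsilon_*S,
\end{align*}
so $c_k\ge-C(1+\epsilon_*S)$. In both cases, (A.3) yields
\[
v_{k+1}\le(1-\alpha\epsilon_k)v_k+C\epsilon_k(1+\epsilon_*S).
\]
If $\alpha\epsilon_*\le1$, induction gives $v_k\le v_0+C(1+\epsilon_*S)/\alpha$ for $k\le n$.
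Thus $S\le C_1(1+\epsilon_*S)$, with $C_1$ independent of $n$ and $\epsilon_*$. The choice
$\epsilon_*=\min\{1,1/\alpha,1/(2C_1)\}$ gives $S\le2C_1$, and all the bounds follow.
\end{proof}

The second lemma is a known fact, see \citet{BR95}. For a Lipschitz gradient it has the following
short proof.

\begin{lemma}[Stationary laws of gradient fields]\label{lem:gibbs}
If $\nabla W$ is Lipschitz, then every stationary law $\nu$ for $F=\tau\nabla W$ has density
proportional to $e^{-W}$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Lipschitz constant, and let $\rho$ be a smooth probability density supported
in $\{|x|\le\delta\}$. Put
\[
p=\rho*\nu,\qquad r=e^Wp,\qquad J=\nabla p+\rho*(\nabla W\,\nu).
\]
The field $J$ is smooth and integrable. Stationarity, applied to $f=\rho(y-\cdot)$, says that
${\rm div}\,J(y)=0$. Since $e^{-W}\nabla r=\nabla p+p\nabla W$, we have
$|J-e^{-W}\nabla r|\le\Lambda\delta p$, and therefore
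\begin{equation}\label{eq:J}
2\ip{J}{\nabla r}\ge e^{-W}\bigl(|\nabla r|^2-\Lambda^2\delta^2r^2\bigr).
\end{equation}
For $s>0$, integration by parts gives
\[
\int\chi_R\frac{\ip{J}{\nabla r}}{(1+r)^{1+s}}
=\frac1s\int\frac{\ip{J}{\nabla\chi_R}}{(1+r)^{s}}\to0\qquad\mbox{as } R\to\infty .
\]
Multiply (\ref{eq:J}) by $\chi_R(1+r)^{-1-s}$, integrate, and use
$e^{-W}r^2(1+r)^{-1-s}\le p$. Letting $R\to\infty$ and then $s\to0$, we obtain from Fatou's lemma
\[
\int e^{-W}\frac{|\nabla r|^2}{1+r}\le\Lambda^2\delta^2 .
\]
By the Cauchy--Schwarz inequality,
$\int_Qe^{-W}|\nabla r|\le\Lambda\delta\,(1+\int_Qe^{-W})^{1/2}$ for every ball $Q$. Hence
$\nabla r\to0$ in $L^1_{\rm loc}$ as $\delta\to0$, while $r\to e^W\nu$ in the sense of
distributions. So $e^W\nu$ has zero gradient, and is a multiple of Lebesgue measure.
\end{proof}

Let $q(x)=|x|^2/2$. For a sequence of random vectors $Y_k$, put
\[
T_L(f)=\avg\ip{\nabla f(\theta_k)}{Y_k}.
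\]
Call the sequence \emph{negligible} if $E|T_L(f)|\to0$ for all $f\in C_c^\infty$ and
$ET_L(q)\to0$. Linear combinations of negligible sequences are negligible. The noise $\xi_k$ is
negligible, because the summands are then martingale differences, bounded in $L^2$ when
$f\in C_c^\infty$. Note also that (\ref{eq:rates}) implies $\avg\sqrt{\epsilon_k}\to0$.

\begin{lemma}[Convergence of averages]\label{lem:avg}
In the setting of either theorem, let $F$ be a Lipschitz field with
$\ip{F(x)}{x}\ge\alpha'|x|^2-b'$ for some $\alpha'>0$ and $b'\ge0$. Suppose that $F$ has at most
one stationary law and that $D_k-F(\theta_k)$ is negligible. Then $F$ has a stationary law $\mu$,
and every admissible $\phi$ is $\mu$-integrable with $E|\hat\phi_L-\mu(\phi)|\to0$.
\end{lemma}

\begin{proof}
Let $\nu_L=\avg\delta_{\theta_k}$, so that $\hat\phi_L=\nu_L(\phi)$.

\emph{Step 1: $\nu_L$ is nearly stationary.} Let $f\in C_c^\infty$ or $f=q$. In both cases the
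second and third derivatives are bounded. Expand $f(\theta_{k+1})$ to first order in
$\epsilon_kD_k$ and to second order in $\sqrt{2\tau\epsilon_k}\,\eta_k$. This gives
\[
\frac{f(\theta_{k+1})-f(\theta_k)}{\epsilon_k}
=\tau\Delta f(\theta_k)-\ip{\nabla f(\theta_k)}{D_k}+N_k+e_k,
\]
where $|e_k|\le C\sqrt{\epsilon_k}\,(|\eta_k|^3+|\eta_k||D_k|+|D_k|^2)$ and
\[
N_k=\sqrt{2\tau/\epsilon_k}\,\ip{\nabla f(\theta_k)}{\eta_k}
+\tau\bigl(\eta_k^T\nabla^2f(\theta_k)\eta_k-\Delta f(\theta_k)\bigr).
\]
Average over $1\le k\le L$ and use Lemma \ref{lem:moment}. Since $1/\epsilon_k$ is nondecreasing,
summation by parts bounds the average of the left side in $L^1$ by
$2\sup_kE|f(\theta_k)|/(L\epsilon_L)$. The $N_k$ are martingale differences with
$EN_k^2\le C/\epsilon_L$, so their average has $L^2$ norm at most $C/\sqrt{L\epsilon_L}$.
Finally, $E|e_k|\le C\sqrt{\epsilon_k}$. All three contributions tend to zero. By negligibility
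we may replace $D_k$ with $F(\theta_k)$, and we get
\begin{equation}\label{eq:near}
E|\nu_L(\mL f)|\to0\quad\mbox{for } f\in C_c^\infty,\qquad E\nu_L(\mL q)\to0 .
\end{equation}

\emph{Step 2: bounded $\phi$.} The set $\mK_R$ of laws with $\nu(q)\le R$ is weakly compact by
Prokhorov's theorem, and $P(\nu_L\notin\mK_R)\le C/R$ by Markov's inequality. Let
$\mK\subset\mK_R$ be a closed set containing no stationary law. The open sets
$\{\nu:\nu(\mL f)>1\}$, $f\in C_c^\infty$, cover $\mK$, so finitely many of them do. Then
(\ref{eq:near}) gives $P(\nu_L\in\mK)\to0$.

This conclusion is impossible for $\mK=\mK_R$ with $R$ large, so a stationary law $\mu$ exists.
For bounded continuous $\phi$ and $\delta>0$, take
$\mK=\{\nu\in\mK_R:|\nu(\phi)-\mu(\phi)|\ge\delta\}$ and let $R\to\infty$. We find that
$\nu_L(\phi)\to\mu(\phi)$ in probability, and hence in $L^1$.

\emph{Step 3: admissible $\phi$.} Put $w(x)=\ip{F(x)}{x}+b'+\alpha'$. Then
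$\alpha'(1+|x|^2)\le w(x)\le C(1+|x|^2)$, and $w+\mL q$ is constant. Dominated convergence in
$\mu(\mL(q\chi_R))=0$ gives $\mu(\mL q)=0$. So $E\nu_L(w)\to\mu(w)$ by (\ref{eq:near}).
Subtracting the limit that Step 2 gives for $w\chi_R$, we obtain
\[
E\nu_L\bigl(w(1-\chi_R)\bigr)\to\mu\bigl(w(1-\chi_R)\bigr).
\]
By (\ref{eq:adm}) and the Cauchy--Schwarz inequality,
$E\nu_L(|\phi|\psi)\le C\,(E\nu_L(w\psi))^{1/2}$ for every continuous $\psi$ with values in
$[0,1]$. Taking $\psi=\chi_R$ and using Step 2 gives $\mu(|\phi|\chi_R)\le C$, so $\phi$ is
$\mu$-integrable. Taking $\psi=1-\chi_R$ and applying Step 2 to $\phi\chi_R$ gives
\[
\limsup_{L\to\infty}E|\nu_L(\phi)-\mu(\phi)|
\le C\mu\bigl(w(1-\chi_R)\bigr)^{1/2}+\mu\bigl(|\phi|(1-\chi_R)\bigr).
\]
The right side tends to zero as $R\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:M}}

\begin{proof}
The momentum recursion reads $m_k=G_k-(m_{k+1}-m_k)/(1-\beta_1)$. Hence
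\[
D_k-(1+a)\nabla U(\theta_k)=(1+a)\xi_k-\frac{a}{1-\beta_1}(m_{k+1}-m_k).
\]
For $f\in C_c^\infty$ or $f=q$, summation by parts gives
\begin{align*}
\sum_{k=1}^L\ip{\nabla f(\theta_k)}{m_{k+1}-m_k}
={}&\ip{\nabla f(\theta_{L+1})}{m_{L+1}}-\ip{\nabla f(\theta_1)}{m_1}\\
&-\sum_{k=1}^L\ip{\nabla f(\theta_{k+1})-\nabla f(\theta_k)}{m_{k+1}} .
\end{align*}
By Lemma \ref{lem:moment}, this has $L^1$ norm at most
$C+C\sum_{k=1}^L\sqrt{\epsilon_k}=o(L)$. So $m_{k+1}-m_k$ is negligible, and therefore so is
$D_k-(1+a)\nabla U(\theta_k)$. Apply Lemma \ref{lem:gibbs} with $W=(1+a)U/\tau$ and Lemma
\ref{lem:avg} with $F=(1+a)\nabla U$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:A}}

In part (ii), and only when $h$ is not a gradient, we quote the following classical result in
place of Lemma \ref{lem:gibbs}: if $F$ is globally Lipschitz and $\tau>0$, then at most one
probability measure $\nu$ satisfies $\nu(\mL f)=0$ for all $f\in C_c^\infty$
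\citep[Section 4.1]{BKRS15}. Theorem \ref{thm:M}, part (i) and the examples do not depend on it.

\begin{proof}
(i) We have $D_k-\nabla U(\theta_k)=\xi_k+a_kA_k$. The sequence $a_kA_k$ is negligible, since
$A_k$ is bounded and $\avg a_k\to0$. Apply Lemmas \ref{lem:gibbs} and \ref{lem:avg} with
$F=\nabla U$.

(ii) The denominator of $\Psi$ is at least $\sqrt\lambda$ and is $1$-Lipschitz for $|\cdot|_*$.
With (\ref{eq:K}), this gives, in each coordinate,
\begin{equation}\label{eq:lip}
|\Psi(u)-\Psi(u')|\le2K\lambda^{-1/2}|u-u'|_* .
\end{equation}
By (B), $h$ is therefore Lipschitz, and it is bounded by $K\sqrt d$. So $F=\nabla U+ah$ is
Lipschitz and dissipative, and has at most one stationary law. By Lemmas \ref{lem:gibbs} and
\ref{lem:avg}, it remains to show that $A_k-h(\theta_k)$ is negligible.

Fix $n\ge1$. For $k>n$, freeze the parameter at $\theta_{k-n}$ and put
\[
A_k'=\Psi\bigl(G(\theta_{k-n},\omega_{k-1}),\ldots,G(\theta_{k-n},\omega_{k-n}),0,\ldots\bigr),
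\qquad h_k'=E(A_k'\mid\mF_{k-n}).
\]
The draws $\omega_{k-n},\ldots,\omega_{k-1}$ are independent of $\mF_{k-n}$, so (\ref{eq:lip})
and (B) give $|h_k'-h(\theta_{k-n})|\le C\beta_2^{n/2}(1+|\theta_{k-n}|)$. By Lemma
\ref{lem:moment}, $\|\theta_j-\theta_{k-n}\|_2\le Cn\sqrt{\epsilon_{k-n}}$ for $k-n\le j\le k$.
Using (\ref{eq:lip}) and (B) again, we obtain
\[
\|A_k-A_k'\|_2+\|h(\theta_k)-h_k'\|_2\le C\bigl(n\sqrt{\epsilon_{k-n}}+\beta_2^{n/2}\bigr).
\]
Let $f\in C_c^\infty$ or $f=q$. A bound of the same form then holds for the $L^1$ distance between
$\ip{\nabla f(\theta_k)}{A_k-h(\theta_k)}$ and
\[
Z_k=\ip{\nabla f(\theta_{k-n})}{A_k'-h_k'} .
\]
The variable $Z_k$ is $\mF_k$-measurable, with $\|Z_k\|_2\le C$ and $E(Z_k\mid\mF_{k-n})=0$. Thus
$EZ_jZ_k=0$ for $|j-k|\ge n$, and $\|\sum_{k=n+1}^LZ_k\|_2\le C\sqrt{nL}$. Including the first
$n$ terms, we conclude that
\[
E\Bigl|\avg\ip{\nabla f(\theta_k)}{A_k-h(\theta_k)}\Bigr|
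\le C\Bigl(\frac nL+\sqrt{\frac nL}+\frac nL\sum_{k=1}^L\sqrt{\epsilon_k}+\beta_2^{n/2}\Bigr).
\]
Let $L\to\infty$ and then $n\to\infty$.
\end{proof}

\end{document}
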